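# A Poincaré Inequality up to O(log d) Bits: PAC-Bayesian Adaptation of Multi-Index Classifiers and Majority Votes on Subgaussian Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Domain adaptation* (DA) algorithms use unlabeled target points to favour classifiers that are stable around those points. The PAC-Bayesian bounds behind such algorithms [1] do not say how much this stability reveals about the target labels. We show that on any subgaussian domain in $\mathbb R^d$ it leaves only $O(\log d)$ bits undetermined, for a large family of nonlinear classifiers.

We build a prior that can be sampled in time polynomial in $d$ from unlabeled data. It gives mass $d^{-O(1)}$ to the $L^2$ ball of radius $c\|\nabla f\|_{L^2}+\varepsilon$ around *every* bounded smooth function $f$ of $k$ linear forms. The constant $c$ is universal. The number $k$, the smoothness and $\varepsilon$ are fixed, and the exponents grow quickly with them. No independence, log-concavity or connectedness is assumed.

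Consequently, a posterior with Kullback-Leibler divergence $O(\log d)$ approximates any classifier that has a fixed margin, either in a $k$-dimensional projection with a boundary of any shape, or as a majority vote of any number of smooth linear voters. For such classifiers we obtain, in polynomial time, (a) learning from $O(\log d)$ target labels, (b) a computable DA bound whose unobservable term does not depend on the posterior, and (c) adaptation to a random rotation without target labels, when the source classifier is right on average over rotations.

## Preliminaries

**Domain Adaptation.** A domain $P$ is a distribution on $\mathbb R^d\times\{-1,1\}$, with marginal $D$ on $\mathbb R^d$. We write $R_P(h)=\Pr(h(x)\ne y)$ and $R_D(h,h')=\Pr(h(x)\ne h'(x))$. The learner has labeled data from a source $P_S$ and unlabeled data from a target $P_T$. For a posterior $\rho$ on classifiers, the Gibbs risk is $R_P(G_\rho)=\mathbf E_{h\sim\rho}R_P(h)$. Building on [2], Germain, Habrard, Laviolette and Morvant [1] showed that

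$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\mathbf E_{h,h'\sim\rho}\big[R_{D_T}(h,h')-R_{D_S}(h,h')\big]+\lambda_\rho, \tag{1}$$

where $\lambda_\rho$ depends on $\rho$ and on the target labels. They asked for natural assumptions that control this term. Later versions of the bound keep a term of the same kind [3, 4].

**PAC-Bayesian Learning and Unlabeled Data.** With $m$ labels, PAC-Bayesian theorems estimate a Gibbs risk to within about $\sqrt{\mathrm{KL}(\rho\|\pi)/m}$, where the prior $\pi$ may depend on $D$ [5]. The algorithm of [1] uses the Gaussian posteriors $\rho_w=\mathcal N(w,I)$ on linear classifiers [6]. The average vote of $\rho_w$ at $x$ is $\mathrm{Erf}\big(w\cdot x/(\sqrt2|x|)\big)$, and its divergence from $\mathcal N(0,I)$ is $|w|^2/2$. For isotropic inputs of norm $\sqrt d$, a small Gibbs risk therefore costs at least order $d$.

Minimizing the target disagreement in (1) pushes the decision boundary away from the data. The benefit depends on how many different classifiers have this property [7]. Nonparametric analyses locate the clusters directly, with sample bounds exponential in $d$ [8]. Analyses of self-training assume an expansion property that keeps each cluster connected [9, 10]. Cao and Vempala [11] find a hidden halfspace without labels, in time polynomial in both $d$ and the inverse margin, for affine images of symmetric log-concave product distributions with a slab removed. We assume only a tail bound on the marginal, and we allow nonlinear boundaries.

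**Subgaussian Domains.** We call $D$ *subgaussian* if $\Pr(|u\cdot x|>t)\le2e^{-t^2/2}$ for all unit $u$ and all $t\ge0$. This implies $\mathbf E\,xx^\top\preceq4I$. Other constants reduce to this one by rescaling. Such a distribution can have exponentially many separate pieces, as the uniform distribution on $\{-1,1\}^d$ does.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_D$ for the norm of $L^2(D)$. The letter $c$ denotes positive universal constants, and $C$ denotes constants that depend on fixed parameters but not on $d$ or $D$. For a tuple $A=(A_i)$ of matrices, let

$$A(u)=\sum_iu_iA_i,\qquad \|A\|_{rc}^2=\max\Big(\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big).$$

Finally, $Y\le_{cx}Y'$ means that $\mathbf E\phi(Y)\le\mathbf E\phi(Y')$ for all convex $\phi$. We use the following known results.

**Theorem 1.** *Let $G$ be a standard Gaussian vector.*

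*(a) (van Handel [12, Theorem 1.1]) Every centered subgaussian $Y$ satisfies $Y\le_{cx}c_0G$, where $c_0\ge1$ is universal.*

*(b) (Hua, Song and Tudose [13, Proposition 3.3]) If $Y$ is finitely supported and $2Y\le_{cx}G$, there is a coupling with $\mathbf E[G\mid Y]=Y$ in which the law of $G$ given $Y$ has a log-concave density with respect to the standard Gaussian measure.*

*(c) (Brascamp and Lieb [14]) Every law with such a density satisfies $\mathrm{Var}\,\phi\le\mathbf E|\nabla\phi|^2$.*

*(d) ([15, Theorem 4.1.1]) For $N\times N$ matrices, $\mathbf E\|A(G)\|\le\|A\|_{rc}\sqrt{2\ln(2N)}$.*

We set $L=2c_0$. Gaussian comparison was used in [16] to obtain sum-of-squares upper bounds on the moments of subgaussian vectors. We need identities for these moments, with a remainder of low complexity.

## PAC-Bayesian Learning of Adapted Nonlinear Classifiers

**A Prior Learned from Unlabeled Data.** Let $\mathcal F(k,\Lambda)$ be the set of functions $F:\mathbb R^k\to[-1,1]$ such that $F$ and $\nabla F$ are both $\Lambda$-Lipschitz. Our main result is the following.

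**Theorem 2.** *For all $k,\Lambda,\varepsilon>0$ there are a constant $C$ and a randomized algorithm with the following property. Given at most $d^C$ unlabeled points from any subgaussian $D$ on $\mathbb R^d$, $d\ge\max(k,2)$, it outputs in time $d^C$ a polynomial $h:\mathbb R^d\to\mathbb R$. The law $\pi_D$ of $h$ satisfies*

$$\pi_D\big\{h:\ \|h-f\|_D\le 2L\,\|\nabla f\|_D+\varepsilon\big\}\ \ge\ d^{-C} \tag{2}$$

*for every $f(x)=F(Vx)$, where $F\in\mathcal F(k,\Lambda)$ and $V\in\mathbb R^{k\times d}$ has orthonormal rows.*

A Poincaré inequality says that a function with a small gradient is close to a constant. This fails when $D$ has clusters. Inequality (2) restores it, with a universal constant, once the constant function is replaced by one of polynomially many candidates. In this respect it resembles Friedgut's junta theorem [17], without any product structure. We first give the consequences, and then the proof.

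Call $x\mapsto\varphi(v\cdot x)$ a *$B$-smooth voter* if $|v|=1$, $|\varphi|\le1$, $|\varphi'|\le B$ and $|\varphi''|\le B^2$. On inputs of norm $\sqrt d$, the average vote of $\rho_w$ is such a voter when $|w|\le B\sqrt d$. For $0<\gamma\le1$, we say that a domain is *$(\gamma,\eta)$-separated* in either of two cases.

- **(M)** There are $V\in\mathbb R^{k\times d}$ with orthonormal rows, and arbitrary measurable sets $E_{1},E_{-1}\subset\mathbb R^k$ at distance at least $2\gamma$, such that $\Pr(Vx\notin E_y)\le\eta$.
- **(V)** There is a probability distribution on $B$-smooth voters, with $1\le B\le1/\gamma$, whose average vote $\mu(x)$ satisfies $\Pr(y\,\mu(x)<B\gamma)\le\eta$.

Case (M) includes moons, spirals and parities of $k$ features hidden in $\mathbb R^d$. Case (V) puts no limit on the number of voters, and each voter may be weak.

**Corollary 1.** *Fix $\gamma$, $\varepsilon$, and $k$ or $B$. The parameters of Theorem 2 can be chosen so that every $(\gamma,\eta)$-separated domain $P$ with subgaussian marginal $D$ satisfies*

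$$\pi_D\{h:\ R_P(\mathrm{sgn}\,h)\le\varepsilon^*\}\ge d^{-C},\qquad\text{where }\ \varepsilon^*=c\,\eta/\gamma^2+\varepsilon.$$

*In particular, some posterior has Gibbs risk at most $\varepsilon^*$ and $\mathrm{KL}(\rho\|\pi_D)\le C\ln d$.*

*Proof.* Let $\varepsilon'>0$. We construct $f$ as in Theorem 2 such that $|\nabla f|\le3/\gamma$ everywhere, and such that $f(x)=y$ and $\nabla f(x)=0$ outside an event of probability $\eta+\varepsilon'$.

In case (M), clip the function $2-2\,\mathrm{dist}(\cdot,E_1)/\gamma$ to $[-1,1]$. The result is $2/\gamma$-Lipschitz and equals $y$ within distance $\gamma/2$ of $E_y$. Let $F$ be its convolution with a smooth probability density supported in the ball of radius $\gamma/4$.

In case (V), put $\theta=B\gamma$ and sample $k=\lceil8\theta^{-2}\ln(2/\varepsilon')\rceil$ voters. By Hoeffding's inequality, some sample has an average $\mu_k$ with $\Pr(|\mu_k-\mu|\ge\theta/2)\le\varepsilon'$. Fix a smooth step $\chi:\mathbb R\to[-1,1]$ with $|\chi'|\le3$ and $\chi(t)=\mathrm{sgn}\,t$ for $|t|\ge1/2$. Take $f=\chi(\mu_k/\theta)$, which depends on $\min(k,d)$ orthonormal linear forms.

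In both cases $\Lambda$ is bounded in terms of the fixed parameters. Apply Theorem 2 with accuracy $\varepsilon'$. If $f(x)=y\ne\mathrm{sgn}\,h(x)$, then $|h(x)-f(x)|\ge1$. So every $h$ in the ball (2) satisfies

$$R_P(\mathrm{sgn}\,h)\le(\eta+\varepsilon')(1+72L^2/\gamma^2)+2\varepsilon'^2 .$$

Choose $\varepsilon'$ small enough. For the last claim, condition $\pi_D$ on this ball. ∎

**Bounds for Domain Adaptation.** Let $\mathcal L$ consist of the signs of $n_0=\lceil d^C\ln(1/\delta)\rceil$ independent draws from $\pi_D$. Put

$$\Delta_m=\sqrt{\frac{\ln(4n_0^2/\delta)}{2m}}=O\left(\sqrt{\frac{\ln(d/\delta)}{m}}\right).$$

All samples below are independent of $\mathcal L$.

The experiment of [1] rotates a nonlinear problem by an angle $\vartheta$. We use the following version in even dimension $d\ge4$. Let $Q=\cos\vartheta\,I+\sin\vartheta\,OJO^\top$, where $J$ is a fixed antisymmetric orthogonal matrix and $O$ is uniform on $SO(d)$. This map turns every point by exactly $\vartheta$. The source is the law of $(Q^{-1}x,y)$ for $(x,y)\sim P_T$.

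A rotation-equivariant learner that would return a score $h_0$ on labeled target data returns $h_S=h_0\circ Q$ on the corresponding source data. Let $\bar h(x)=\mathbf E_Qh_0(Qx)$. This is the average of $h_0$ over the points of norm $|x|$ at angle $\vartheta$ from $x$.

**Theorem 3.** *With the parameters of Corollary 1 fixed, each of the following holds with probability at least $1-3\delta$.*

*(a) Let $P_T$ be $(\gamma,\eta)$-separated, with subgaussian marginal $D=D_T$. The element $\hat h$ of $\mathcal L$ with the fewest errors on $m$ labeled target points satisfies $R_{P_T}(\hat h)\le\varepsilon^*+2\Delta_m$.*

*(b) Let $(P_S+P_T)/2$ be $(\gamma,\eta)$-separated, with subgaussian marginal $D$. Let $S$ be a labeled source sample and $T$ an unlabeled target sample, both of size $m$. For every posterior $\rho$ on $\mathcal L$,*

$$R_{P_T}(G_\rho)\le R_S(G_\rho)+\max_{h'\in\mathcal L}\ \mathbf E_{h\sim\rho}\big[R_T(h,h')-R_S(h,h')\big]+2\varepsilon^*+3\Delta_m. \tag{3}$$

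*(c) Let $P_T$ be as in (a). Let $h_0:\mathbb R^d\to[-1,1]$ be a fixed $\Lambda_0$-Lipschitz function with $\Pr(y\,\bar h(x)<a)\le\eta'$, where $0<a\le1$. The element $\hat h$ of $\mathcal L$ most correlated with $h_S$ on $m$ unlabeled target points satisfies*

$$R_{P_T}(\hat h)\le\big(\varepsilon^*+2\eta'+2\Delta_m+c\Lambda_0\Delta_d\big)/a .$$

*Here the probability includes the independent draw of $Q$. The learner knows neither $Q$ nor $\vartheta$.*

*Proof.* With probability $1-\delta$, the list contains some $h^*$ with risk at most $\varepsilon^*$ on the separated domain. Part (a) then follows from Hoeffding's inequality and a union bound.

For (b), the triangle inequality gives

$$R_{P_T}(h)\le R_{P_S}(h)+R_{D_T}(h,h^*)-R_{D_S}(h,h^*)+R_{P_S}(h^*)+R_{P_T}(h^*).$$

The last two terms sum to at most $2\varepsilon^*$. Replacing each of the first three by its empirical value costs at most $\Delta_m$, uniformly on $\mathcal L$. Now average over $h\sim\rho$.

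For (c), fix $h\in\mathcal L$. We have $\mathbf E|(Q-Q')x|\le2|Q-Q'|\le4|O-O'|$. Hence $O\mapsto\mathbf E_x[h\,h_S]$ is $4\Lambda_0$-Lipschitz, and its mean is $\mathbf E_x[h\bar h]$. A 1-Lipschitz function on $SO(d)$ deviates from its mean by $t$ with probability at most $2e^{-cdt^2}$ [18, Theorem 5.17]. Together with Hoeffding's inequality, this shows that every empirical correlation is within $\Delta=2\Delta_m+c\Lambda_0\Delta_d$ of $\mathbf E[h\bar h]$. Since $\mathbf E[h\bar h]=\mathbf E[y\bar h]-2\mathbf E[\mathbf 1_{h\ne y}\,y\bar h]$, we get

$$aR_{P_T}(\hat h)-2\eta'\le\mathbf E[\mathbf 1_{\hat h\ne y}\,y\bar h]\le\mathbf E[\mathbf 1_{h^*\ne y}\,y\bar h]+\Delta\le\varepsilon^*+\Delta.\qquad∎$$

In (3), the term $\lambda_\rho$ is replaced by $2\varepsilon^*$, which does not depend on $\rho$. The price is a maximum over the list. Minimizing (3) is a linear program of polynomial size.

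To illustrate (c), take $x$ uniform on $\{-1,1\}^d$, $y=x_1x_2$ and $h_0(x)=[x_1][x_2]$, where $[\cdot]$ clips to $[-1,1]$. As $d\to\infty$, $y\bar h(x)$ tends to $(\mathbf E[\cos\vartheta+g\sin\vartheta])^2$, where $g$ is standard normal and the brackets again denote clipping. This limit is positive for every $\vartheta<90^\circ$. So for any such angle the target error can be made arbitrarily small in high dimension, even though $h_S$ is barely better than chance near $90^\circ$.

**Subgaussian Vectors Are Conditionally Gaussian up to a Remainder.** We turn to the proof of Theorem 2. View $U\in\mathbb R^{k\times d}$ as a vector, and let $\xi=\xi_r(U)=(1,U)^{\otimes r}$. We call a polynomial in $U$

- a *$C$-form* of order $r$ if it equals $\langle\xi,M\xi\rangle$ with $\|M\|\le C$;
- a *$C$-remainder* of order $r$ if it equals $\langle\xi,A(U)\xi\rangle$ with $\|A\|_{rc}\le C$.

We omit $C$ and $r$ when they are bounded independently of $d$ and $D$. Three facts follow from the definitions.

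**(F1)** Both classes are closed under finite sums, averages and increases of the order. By Kronecker products, a form times a form is a form, and a form times a remainder is a remainder.

**(F2)** Let $\xi',\xi''$ be images of $\xi$, and $v$ an image of $U$, under linear contractions. Then $\langle\xi',M\xi''\rangle$ is an $\|M\|$-form and $\langle\xi',A(v)\xi''\rangle$ is an $\|A\|_{rc}$-remainder. The matrices may be rectangular.

**(F3)** A polynomial of degree at most $2r$ with no constant term, whose coefficients have absolute sum at most 1, is a 1-remainder of order $r$. Indeed, each monomial is represented by a single matrix entry.

**Theorem 4.** *Fix $k,r,q$, and let $X$ be a subgaussian vector in $\mathbb R^d$. There is a random matrix $\tau$, defined jointly with $X$ and satisfying $0\preceq\tau\preceq L^2I$, with the following property. Let $\omega(z;U)$ be a polynomial of degree at most $q$ in $z\in\mathbb R^k$. Suppose that its coefficients are 1-forms of order $r$ whose matrices are measurable functions of $(X,\tau)$. Then, for an independent standard Gaussian vector $g$,*

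$$\mathbf E\,\omega(UX;U)-\mathbf E\,\omega(U\tau^{1/2}g;U)$$

*is a remainder whose order and constant depend only on $k,r,q$.*

The coefficients may depend on $X$ in any way. This freedom is what lets us treat nonlinear functions. The proof uses two lemmas.

Define the Hermite tensors by $e^{g\cdot v-|v|^2/2}=\sum_j\langle H_j(g),v^{\otimes j}\rangle/j!$. They satisfy $\mathbf E\langle H_j(G),S\rangle^2\le j!\,|S|^2$ for every tensor $S$.

**Lemma 1.** *Let $\langle\xi,M\xi\rangle$ be a random $C$-form, coupled in any way with a standard Gaussian $G$. Let $v=U^\top t$ with $|t|=1$, and let $j\ge1$. Then $\mathbf E\big[\langle H_j(G),v^{\otimes j}\rangle\langle\xi,M\xi\rangle\big]$ is a $2C\sqrt{j!}$-remainder.*

*Proof.* The polynomial equals $\langle v^{\otimes(j-1)}\otimes\xi,A(v)\xi\rangle$. Here $A_i=\mathbf E[H_j(G)_{i,\cdot}\otimes M]$, and the $j-1$ free indices of $H_j$ are row indices. By (F2), it suffices to bound the two norms that define $\|A\|_{rc}$.

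First take $S=(S_i)_i$ and a vector $z$. Let $S(H_j)$ be the vector obtained by contracting $S$ with $H_j(G)$. Then

$$\sum_i\langle S_i,A_iz\rangle=\mathbf E\langle S(H_j),Mz\rangle\le C\sqrt{j!}\,|S||z|.$$

Next take a single $S$ and $z=(z_i)_i$, and put $Y(g)=S(H_{j-1}(g))$. The recursion $(H_j)_{i,\cdot}=g_iH_{j-1}-\partial_iH_{j-1}$ gives

$$\sum_i\langle S,A_iz_i\rangle=\mathbf E\Big\langle Y,M\sum_iG_iz_i\Big\rangle-\sum_i\mathbf E\langle\partial_iY,Mz_i\rangle .$$

We have $\mathbf E|Y|^2\le(j-1)!\,|S|^2$ and $\mathbf E|\nabla Y|^2=(j-1)\mathbf E|Y|^2$. By the Cauchy-Schwarz inequality, the right side is at most $C(1+\sqrt{j-1})\sqrt{(j-1)!}\,|S||z|\le2C\sqrt{j!}\,|S||z|$. ∎

The first step of the next proof is the variance bound for the adjusted polynomials of Li and Liu [19].

**Lemma 2.** *Let $Z$ be a centered vector that has all exponential moments and satisfies $\mathrm{Var}\,\phi(Z)\le\mathbf E|\nabla\phi(Z)|^2$. Let $\kappa_j$ be its $j$-th cumulant tensor, and let $v=U^\top t$ with $|t|=1$. Then $\langle\kappa_{j+1},v^{\otimes(j+1)}\rangle$ is a $j!$-form for $j\ge1$, and it is also a $j!$-remainder for $j\ge2$.*

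*Proof.* Let $\Psi(v)=\ln\mathbf Ee^{Z\cdot v}$. Define symmetric tensors $\Pi_j(z)$ by $e^{z\cdot v-\Psi(v)}=\sum_j\langle\Pi_j(z),v^{\otimes j}\rangle/j!$. For $j\ge1$ and symmetric $S$, the function $\langle\Pi_j,S\rangle$ has mean zero, and its $i$-th partial derivative is $j\langle\Pi_{j-1},S_{i,\cdot}\rangle$. Induction with the Poincaré inequality gives

$$\mathbf E\langle\Pi_j(Z),S\rangle^2\le(j!)^2|S|^2. \tag{4}$$

Expand the identity $\mathbf E[e^{Z\cdot u-\Psi(u)}e^{Z\cdot v-\Psi(v)}]=e^{\Psi(u+v)-\Psi(u)-\Psi(v)}$ to first and second order in $u$. For $j\ge1$ this yields $\kappa_{j+1}=\mathbf E[\Pi_1\otimes\Pi_j]$ and

$$\kappa_{j+2}(u^{\otimes2},v^{\otimes j})=\mathbf E\big[\langle\Pi_2,u^{\otimes2}\rangle\langle\Pi_j,v^{\otimes j}\rangle\big]-\sum_{l=1}^{j-1}\binom jl\kappa_{l+1}(u,v^{\otimes l})\,\kappa_{j-l+1}(u,v^{\otimes(j-l)}).$$

By (4), $\kappa_{j+1}$ has norm at most $j!$ as a $d\times d^j$ matrix. Symmetrization is a contraction, so the display shows that $\kappa_{j+2}$ has norm at most $2\,j!+(j-1)\,j!=(j+1)!$ as a $d^2\times d^j$ matrix.

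The first bound proves the claim on forms. For $j\ge2$, write the polynomial as $\langle v,A(v)v^{\otimes(j-1)}\rangle$ with $A_i=\kappa_{j+1}(e_i,\cdot,\cdot)$. Placed side by side, the $A_i$ give $\kappa_{j+1}$ as a $d\times d^j$ matrix. Stacked, they give it as a $d^2\times d^{j-1}$ matrix. Hence $\|A\|_{rc}\le j!$. ∎

*Proof of Theorem 4.* Each monomial in $z$ is a fixed linear combination of powers $(t\cdot z)^j$ with $|t|=1$. So we may assume that $\omega=b(U)(t\cdot z)^j$, where $b$ is a random 1-form and $1\le j\le q$. Put $v=U^\top t$.

Let $s$ be an independent random sign. Then $sX$ is centered and subgaussian, and $\omega(UX;U)=s^jb(U)(sX\cdot v)^j$. Let $X'$ be the conditional expectation of $sX$ given a finite partition of its range. Along a generating sequence of partitions, $X'\to sX$ in every $L^p$ with $p<\infty$. By (F3), we can fix a partition so fine that replacing $sX$ by $X'$ changes $\mathbf E\,\omega(UX;U)$ by a 1-remainder, for all $b,t,j$ at once.

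By Jensen's inequality and Theorem 1(a), $2X'/L\le_{cx}G$. Couple $X'/L$ and $G$ as in Theorem 1(b), with $G$ conditionally independent of $(s,X)$ given $X'$. Conditionally on $(s,X)$, the vector $Z=G-X'/L$ satisfies the hypotheses of Lemma 2. Let $\Psi$ and $\kappa_i$ refer to this conditional law, and set $\tau=L^2(I-\kappa_2)$. Theorem 1(c) gives $0\preceq\tau\preceq L^2I$. As power series in $v$,

$$e^{X'\cdot v/L}=\mathbf E\big[e^{G\cdot v-|v|^2/2}\,\big|\,s,X\big]\,W(v),\qquad W(v)=e^{|v|^2/2-\Psi(v)}=\exp\Big(\frac{v^\top\tau v}{2L^2}-\sum_{i\ge3}\frac{\langle\kappa_i,v^{\otimes i}\rangle}{i!}\Big).$$

Let $W_l$ be the part of $W$ of degree $l$. It is a form by Lemma 2 and (F1). Take the terms of degree $j$, multiply by $s^jb(U)$, and take expectations:

$$\frac{\mathbf E[s^jb\,(X'\cdot v)^j]}{L^jj!}=\mathbf E[s^jb\,W_j]+\sum_{i=1}^j\frac1{i!}\mathbf E\big[\langle H_i(G),v^{\otimes i}\rangle\,s^jb\,W_{j-i}\big].$$

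The sum on the right is a remainder by Lemma 1. Every term of $W_j$ that contains a cumulant of order at least 3 is a remainder, by Lemma 2 and (F1). What is left of $W_j$ equals $\mathbf E_g(g\cdot\tau^{1/2}v)^j/(L^jj!)$. This vanishes for odd $j$, so the factor $s^j$ can be dropped from it. Multiplying by $L^jj!$ proves the theorem. ∎

**Designing the Algorithm.** The algorithm keeps an estimate $V_0$ of $V$. Write $U=V-V_0$. If the remainder of Theorem 4 is large at $U$, it points to a direction that improves $V_0$. If it is small, then $Ux$ behaves like Gaussian noise, and the Gaussian Poincaré inequality shows that $f$ is close to its average over this noise. That average still depends on $U$, through the covariance $U\tau U^\top$, but it is a form. In both cases the object we need lies in a convex set of Gaussian width $O(\sqrt{\log d})$, so it can be guessed.

Fix $\alpha=\varepsilon/(22L+25)$. We first reduce to polynomials.

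**Lemma 3.** *There are a finite set $\mathcal T$ of trigonometric polynomials on $\mathbb R^k$ and a degree $\ell$, depending only on $k,\Lambda,\alpha$, such that each $F\in\mathcal F(k,\Lambda)$ has some $\tilde F\in\mathcal T$ with the following property. Let $p_z$ be the Taylor polynomial of degree $\ell$ of $\tilde F(z+\cdot)$ at 0. For every subgaussian $D$, and whenever $\|V\|,\|V_0\|\le1$ and $U=V-V_0$,*

$$\|F(Vx)-p_{V_0x}(Ux)\|_D\le\alpha,\qquad\|\nabla F(Vx)-\nabla p_{V_0x}(Ux)\|_D\le\alpha. \tag{5}$$

*Proof.* Multiply $F$ by a smooth cutoff that has slope at most 1 and equals 1 on the ball of radius $R_0$. Periodize the result and take a Fejér mean. This gives $\tilde F$ with $|\tilde F|\le1$ and $|\nabla\tilde F|\le\Lambda+1$, as close as we wish to $F$ in $C^1$ on the ball. By the Arzelà-Ascoli theorem, finitely many such $\tilde F$ serve all $F$. Since $\Pr(|Vx|>R_0)\le4k/R_0^2$, we can make both errors of this step at most $\alpha/2$.

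The Taylor errors of $\tilde F$ and $\nabla\tilde F$ at increment $u$ are at most $C^\ell(1+|u|)^{\ell+1}/\ell!$, uniformly in $z$. Subgaussianity gives $\|(1+|Ux|)^{\ell+1}\|_D\le(C\ell)^{(\ell+1)/2}$. In both bounds $C$ does not depend on $\ell$, so these errors tend to 0 as $\ell\to\infty$. ∎

The matrix $\tau$ is not available to the algorithm. The next lemma replaces it by the solution of a convex program.

**Lemma 4.** *There are constants $r\ge\ell$ and $C_1$ such that the following holds for fixed $\tilde F\in\mathcal T$ and $V_0$, and for $n\ge d^C$. Draw $x_1,\dots,x_n$ from $D$, and put $p_j=p_{V_0x_j}$ and $\xi=\xi_r(U)$. With probability at least $0.99$, there are $M_1,\dots,M_n$ and $A$, with $\|M_j\|\le C_1$ and $\|A\|_{rc}\le C_1$, such that*

$$\frac1n\sum_{j=1}^n\Big[L^2\big|U^\top\nabla p_j(Ux_j)\big|^2-\big(p_j(Ux_j)-\langle\xi,M_j\xi\rangle\big)^2\Big]+\langle\xi,A(U)\xi\rangle \tag{6}$$

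*is a sum of squares of polynomials in $U$.*

*Proof.* Take $\tau$ from Theorem 4, with order and degree $2\ell$. Given $(x,\tau)$, write $p=p_{V_0x}$ and define

$$\bar p(U)=\mathbf E_g\,p(U\tau^{1/2}g),\qquad\omega(z;U)=L^2|U^\top\nabla p(z)|^2-(p(z)-\bar p(U))^2 .$$

The coefficients of $p$ are bounded uniformly in $x$, and $\bar p$ is a polynomial in the entries of $U\tau U^\top$. These entries, and those of $UU^\top$, are forms. So $\bar p$ and the coefficients of $\omega$ are forms.

Put $\phi_U(g)=p(U\tau^{1/2}g)$ and $\Sigma(U)=\mathbf E_g\,\omega(U\tau^{1/2}g;U)$. Then

$$\Sigma(U)=\big(\mathbf E_g|\nabla\phi_U|^2-\mathrm{Var}_g\,\phi_U\big)+\mathbf E_g\big|(L^2I-\tau)^{1/2}U^\top\nabla p(U\tau^{1/2}g)\big|^2 .$$

By the Gaussian Poincaré inequality, the first term is a positive semidefinite quadratic form evaluated at $\phi_U$. The function $\phi_U$ depends linearly on the monomials of $U$, so this term is a sum of squares. The second term is one too.

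By Theorem 4, $\mathbf E[\omega(Ux;U)-\Sigma(U)]$ is a remainder. The polynomial inside this expectation has no constant term. It has at most $d^C$ coefficients, each with second moment at most $d^C$. Attach to each $x_j$ a matrix $\tau_j$ so that the pairs are independent copies of $(x,\tau)$. By Chebyshev's inequality and (F3), with probability $0.99$ the sample average differs from the expectation by a 1-remainder.

Let $-\langle\xi,A(U)\xi\rangle$ be this sample average, and let $M_j$ represent $\bar p$ at $(x_j,\tau_j)$. Then (6) equals $\frac1n\sum_j\Sigma_j(U)$, which is a sum of squares. ∎

Finding such matrices is a semidefinite program of polynomial size. To see this, let $\mathbf m(U)$ list the monomials of degree at most $2r$. Write $p_j(Ux_j)-\langle\xi,M_j\xi\rangle=a_j\cdot\mathbf m(U)$, where $a_j$ is affine in $M_j$. The condition is that some symmetric matrix $\Gamma$ satisfies

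$$\Gamma\succeq\frac1n\sum_ja_ja_j^\top,\qquad\mathbf m^\top\Gamma\,\mathbf m\equiv\frac{L^2}n\sum_j|U^\top\nabla p_j(Ux_j)|^2+\langle\xi,A(U)\xi\rangle .$$

The first constraint is a linear matrix inequality by the Schur complement, and the second is linear.

We count arithmetic operations. The solution above has entries bounded by a polynomial in $d$ and $\max_j|x_j|$. The ellipsoid method therefore finds, in polynomial time, matrices within the norm bounds for which (6) is at least $-\alpha^2$ whenever $|U|^2\le k$. This is all that we use. The projections below are also convex programs, and can be computed to any inverse-polynomial accuracy.

Put $N=(1+kd)^r$, $\varrho=(1+k)^r$ and $R=\varrho C_1$. For a tuple $A$ of $N\times N$ matrices, let $K(A)$ be the set of vectors $(\mathrm{tr}\,S^\top A_i)_i$, where $S$ has nuclear norm at most $\varrho$.

The next lemma uses the Gaussian shift from the proof of the dual Sudakov inequality [20]. Random Gaussian guesses are combined with matrix concentration in a similar way in [21]. The logarithmic complexity of such sets is familiar from the learning of quantum states [22].

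**Lemma 5.** *Let $\|A\|_{rc}\le C_1$ and $\beta>0$. Put $w=R\sqrt{2\ln(2N)}$ and $\sigma=\beta^2/(4w)$. Let $\mathrm{Guess}(A,\beta)$ be the Euclidean projection of $\sigma G$ onto $K(A)$. Every $\zeta\in K(A)$ satisfies $|\zeta|\le R$ and*

$$\Pr\big(|\mathrm{Guess}(A,\beta)-\zeta|\le\beta\big)\ge\tfrac12(2N)^{-16R^4/\beta^4}.$$

*Proof.* The support function of $K(A)$ is $\varrho\|A(u)\|\le R|u|$, which gives $|\zeta|\le R$. By Theorem 1(d) and Markov's inequality, the symmetric set $\Omega=\{u:\varrho\|A(u)\|\le2w\}$ has Gaussian measure at least $1/2$. By symmetry, its translate $\Omega+\zeta/\sigma$ has measure at least $\frac12e^{-|\zeta|^2/(2\sigma^2)}$, which is at least the stated bound. On this translate, $\sigma G=\zeta+\sigma u$ with $u\in\Omega$. The projection $\hat\zeta$ then satisfies $|\hat\zeta-\zeta|^2\le\sigma\,u\cdot(\hat\zeta-\zeta)\le4\sigma w=\beta^2$. ∎

Let $\mathcal P$ be the convex set of polynomials $\langle b,(1,x)^{\otimes\ell}\rangle$ with $|b|\le C_2$. Choose $C_2$ so that $\mathcal P$ contains $p_0(Vx)$ for all $\tilde F\in\mathcal T$ and $\|V\|\le1$. This constant does not depend on $d$, because $(1,Vx)^{\otimes\ell}$ is the image of $(1,x)^{\otimes\ell}$ under a contraction.

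> **Sampling from $\pi_D$.** Choose $\tilde F\in\mathcal T$ uniformly and set $V_0=0$. Repeat the following at most $\lceil4kR^2/\alpha^4\rceil+1$ times.
>
> 1. Draw $n$ fresh unlabeled points and solve the program of Lemma 4. Toss a fair coin to choose between steps 2 and 3.
> 2. *Move.* Let $\hat\zeta=\mathrm{Guess}\big(A,\alpha^2/(2\sqrt k)\big)$. Replace $V_0$ by the Euclidean projection of $V_0+\frac{\alpha^2}{2R^2}\hat\zeta$ onto $\{\|\cdot\|\le1\}$.
> 3. *Stop.* Let $\hat y=\sqrt n\,\mathrm{Guess}\big((M_j/\sqrt n)_j,\alpha\big)$. Output the least-squares fit $h\in\mathcal P$ to the pairs $(x_j,\hat y_j)$.
>
> Output 0 if the solver fails or if the rounds run out.

The analysis of the moves is an energy-decrement argument in the style of Frieze and Kannan [23].

*Proof of Theorem 2.* The running time and the sample size are polynomial in $d$. Fix $f=F(V\cdot)$, and note that $|\nabla f(x)|=|\nabla F(Vx)|$. With probability $1/|\mathcal T|$ the algorithm picks the $\tilde F$ given by Lemma 3. Assume that it does, and put $h^\circ(x)=p_0(Vx)\in\mathcal P$.

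Consider a round that starts with $U=V-V_0$ satisfying $|U|^2\le k$, as the first round does. Then $\|U\|\le2$ and $|\xi|^2\le\varrho$. Let $\|\cdot\|_n$ be the empirical $L^2$ norm on the fresh sample. For $n=d^C$ large enough, the following hold together with probability at least $1/2$, given the past.

- The program of Lemma 4 is solved.
- The two errors in (5), and the error $f-h^\circ$, have empirical norm at most $10\alpha$. This follows from Markov's inequality, using (5) with $V_0=0$ for the last one.
- We have $\|\nabla f\|_n\le\|\nabla f\|_D+\alpha$, and $\|h-h'\|_D\le\|h-h'\|_n+\alpha$ for all $h,h'\in\mathcal P$. This follows from Chebyshev's inequality, applied to $|\nabla f|^2$ and to the monomials of degree at most $2\ell$.

Assume these events. There are two cases.

*Case 1: $\langle\xi,A(U)\xi\rangle>\alpha^2$.* The vector $\zeta=(\langle\xi,A_i\xi\rangle)_i$ lies in $K(A)$ and satisfies $\zeta\cdot U>\alpha^2$. By Lemma 5, with probability at least $d^{-C}$ the algorithm moves and $|\hat\zeta-\zeta|\le\alpha^2/(2\sqrt k)$. Then $\hat\zeta\cdot U\ge\alpha^2/2$ and $|\hat\zeta|\le R$, so

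$$\Big|U-\frac{\alpha^2}{2R^2}\hat\zeta\Big|^2\le|U|^2-\frac{\alpha^4}{4R^2}.$$

Since $\|V\|\le1$, the projection in step 2 does not increase the distance to $V$.

*Case 2: $\langle\xi,A(U)\xi\rangle\le\alpha^2$.* Put $y^\circ_j=\langle\xi,M_j\xi\rangle$. Since (6) is at least $-\alpha^2$,

$$\|p_{V_0x}(Ux)-y^\circ\|_n\le2L\|\nabla p_{V_0x}(Ux)\|_n+2\alpha\le2L(\|\nabla f\|_D+11\alpha)+2\alpha .$$

The tuple $(M_j/\sqrt n)_j$ has $rc$-norm at most $C_1$, and its set $K$ contains $y^\circ/\sqrt n$. By Lemma 5, with probability at least $d^{-C}$ the algorithm stops and $\|\hat y-y^\circ\|_n\le\alpha$. We also have $\|p_{V_0x}(Ux)-h^\circ\|_n\le20\alpha$. Least squares is a projection onto a convex set that contains $h^\circ$, so

$$\|h-h^\circ\|_n\le\|\hat y-h^\circ\|_n\le2L\|\nabla f\|_D+(22L+23)\alpha .$$

Passing to $\|\cdot\|_D$ costs $\alpha$, and $\|h^\circ-f\|_D\le\alpha$. Hence $\|h-f\|_D\le2L\|\nabla f\|_D+\varepsilon$.

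Thus each round succeeds with conditional probability at least $d^{-C}/2$. A successful move keeps $|U|^2\le k$, and there can be at most $4kR^2/\alpha^4$ such moves. So a run in which every round succeeds ends in Case 2. The number of rounds does not depend on $d$, and therefore such a run has probability at least $d^{-C}$ for a larger $C$. ∎

**Limits of the Result.** Each example below gives $n_1$ functions that are pairwise more than $2/3$ apart in $L^2(D)$. Any prior then gives mass at most $1/n_1$ to the ball of radius $1/3$ around one of them. We use the smooth step $\chi$ from Corollary 1. We also use the fact that $\{-1,1\}^n$ contains $e^{cn}$ points with pairwise Hamming distance at least $n/4$.

*The logarithm is necessary.* On the uniform cube, the $d$ functions $\chi(x_i)$ have zero gradient and are pairwise $\sqrt2$ apart. Moreover, a learner that sees $m$ labels has at most $2^m$ possible outputs once its inputs and its randomness are fixed. If $y=x_i$ for a uniformly random $i$, its error is below $1/4$ with probability at most $2^m/d$. So the order $\log d$ in Theorem 3(a) is optimal.

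*The gradient term is necessary.* Let $D$ be standard Gaussian. The functions $\sin(v\cdot x)$ with $|v|=1$ have $\|\nabla f\|_D\le1$, and their inner products are $e^{-1}\sinh(v\cdot v')$. There are $e^{cd}$ unit vectors with pairwise $v\cdot v'\le1/2$, and the corresponding functions are more than $2/3$ apart. So the constant $2L$ in (2) cannot be replaced by any number below $1/3$.

*A bounded covariance is not enough.* Let $x$ be uniform on $\{\pm\sqrt d\,e_i\}$. The functions $\chi(s\cdot x/\sqrt d)$ with $s\in\{-1,1\}^d$ have zero gradient on the support, and we can take $n_1=e^{cd}$.

*The weights of the vote must be bounded in $\ell_1$.* Fix $p>1$, an $n\times n$ Hadamard matrix $H$, and $b=\lceil n^{p/(2p-2)}\rceil$. Split $d=nb$ coordinates into $n$ blocks. Draw a row $i$ uniformly. Fill block $j$ with independent signs if $H_{ij}=1$, and with zeros otherwise. This distribution is subgaussian, and the average of the $\pi$-smooth voters $-\cos(\pi x_l)$ over block $j$ equals $H_{ij}$.

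For $s\in\{-1,1\}^n$, combine the block averages with coefficients $H^\top s/n$. The result equals $s_i$ and has zero gradient on the support. Its voter weights have $\ell_p$ norm at most $b^{1/p-1}\sqrt n\le1$. Here $n_1=e^{cn}$, and $n$ is a fixed power of $d$. So case (V) of Corollary 1 holds for probability weights, and fails for $\ell_p$-bounded weights for every $p>1$.

The exponents in our results are very large, the output is a polynomial threshold function rather than a majority vote, and we do not claim that the algorithm is practical. Two questions remain open: whether the exponents can be made polynomial in $k$, $\Lambda$ and $1/\varepsilon$, and which heavier tails still allow an inequality like (2).
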